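# Price Cycles in a Wireless Operators Market: When a Free Alternative Fails to Protect the Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the wireless market of Korcak, Iosifidis, Alpcan and Koutsopoulos, users join operators by imitation but leave directly, with rate constant $\gamma$, for a free service of utility $U_0$. The static price equilibria do not depend on $\gamma$ and give the users at least $U_0$. We ask whether these equilibria survive when operators choose price paths and maximize long-run average revenue. The answer depends on the equilibrium share $x_0^*$ of the free service. If $\gamma<x_0^*$, every nonconstant periodic price fluctuation, scaled down enough, raises the revenue of every operator. If $\gamma$ exceeds $x_0^*$ by at least the largest operator share, no unilateral deviation pays (for fully covered markets we assume equal spectrum). When spectrum is scarce and prices are uncapped, every equilibrium leaves the users strictly below $U_0$. For a continuum of equal operators with uncapped prices, we find the unique steady-state outcome and show that it yields approximate equilibria of large finite markets. In this outcome, identical operators can split into cycling and constant-price sellers, and extra spectrum can harm the users.

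## I. Introduction

Suppose that a town runs a free WiFi network next to several commercial ones. A resident learns of a good commercial offer by meeting one of its subscribers. A dissatisfied subscriber needs no such meeting, since everybody knows the free network. An operator may now offer a discount, collect subscribers, and then overcharge them while they drift away. One would expect the competitors and the free network to make this unprofitable.

We examine this expectation in the model of Korcak, Iosifidis, Alpcan and Koutsopoulos [1], where the free network is called the *neutral operator* $P_0$. Their revision protocol combines imitation with direct selection of $P_0$, and the speed of the latter is a constant $\gamma$. They evaluate revenue at the stationary point that the users reach under fixed prices, so $\gamma$ appears in none of their equilibria.

It reappears as soon as prices move. Let $x_0$ be the share of users served by $P_0$. Winning one of them costs $1/x_0$ in discounts, while losing a subscriber to $P_0$ brings in $1/\gamma$ in surcharges. This suggests that a round trip pays when $\gamma<x_0$. However, a price change also moves users among the competitors and changes the congestion of every network. We determine what remains of the comparison under competition, and what the operators do when constant prices fail.

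### A. Related Work and Contribution

The static game is solved in [1], and its authors study coalitions of operators in [2]. The closest precedent for our mechanism is the work of Radner and Richardson [3], who show that a monopolist facing slowly adjusting demand may need rapidly oscillating prices. The cycle in our Theorem 1 is of that kind. Radner [4] also treats duopoly, and Matzke and Wirth [5] study open-loop competition for consumers driven by imitation and habit. Asymmetric responses to gains and losses produce price cycles in reference price models [6]. The wireless price cycles of Yu and Kim [7] arise because their static game has no pure equilibrium. Here one exists, and users have no reference price.

In learning theory, replicator dynamics are known to have finite regret, while Smith dynamics do not [8]. The protocol of [1] mixes the two, and those results do not say when competing sellers can profit from the mixture. Our upper bounds use storage functions in the sense of Willems [9]. Our limit model follows the usual mean-field approach to large industries [10].

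To our knowledge, the following results are new. **(i)** We compute exactly how much uncapped price paths can extract from the users. **(ii)** We locate the value of $\gamma$ at which the equilibria of [1] fail, to within the share of one operator. **(iii)** For scarce spectrum and uncapped prices, we show that each operator can secure more than its static revenue whatever the others do. **(iv)** For a continuum of equal operators with uncapped prices, we classify the steady-state equilibria. **(v)** We realize these as approximate equilibria of large finite markets, against arbitrary deviations.

Section II gives the model and Section III treats the users. Section IV analyzes competition, Section V discusses regulation, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

*1) Utilities.* There are $I\ge2$ operators and a continuum of users of mass $N$. Operator $i$ has spectrum $W_i$, share $x_i>0$ and price $\lambda_i\geq 0$. Its users receive $U_i=\log(W_i/(Nx_i))-\lambda_i$. The remaining share $x_0=1-s$, where $s=\sum_{i=1}^I x_i$, receives $U_0$. Put
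$$\alpha_i=\frac{W_i}{Ne^{U_0}},\qquad A=\sum_i\alpha_i,\qquad L_i=\log\frac{\alpha_i}{x_i},\qquad v_i=U_i-U_0=L_i-\lambda_i .$$
With $u^\pm=\max\{\pm u,0\}$, let
$$P=\sum_i x_iv_i^+,\qquad M=\sum_i x_iv_i^-,\qquad \bar v=P-M.$$
The mean utility of the population is $U_0+\bar v$. We often use the bound $x_iv_i^+\le x_iL_i^+\le\alpha_i/e$.

*2) Revision protocol.* The switching rates are those of [1], with $\gamma>0$:
$$\rho_{ij}=x_j(U_j-U_i)^+,\qquad \rho_{0i}=x_i(U_i-U_0)^+,\qquad \rho_{i0}=\gamma(U_0-U_i)^+ .$$

*3) Revenue.* A *price path* is a bounded measurable function $\lambda_i:[0,\infty)\to[0,\infty)$. Write $\langle\cdot\rangle$ for the average over $[0,T]$. The revenue of operator $i$ and the *deficit* of the users, both divided by $N$, are
$$R_i=\liminf_{T\to\infty}\langle x_i\lambda_i\rangle,\qquad D=\liminf_{T\to\infty}\langle-\bar v\rangle .$$
Thus $D>0$ means that the users would be better off if they all stayed with $P_0$.

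We impose no common price cap. Theorems 2 and 3 remain valid under any cap above the equilibrium prices. The cycles in the other theorems use high peak prices.

*4) Static equilibria.* Under constant prices, the stationary point is
$$x_i=\frac{\alpha_ie^{-\lambda_i}}{\max\{1,\sum_j\alpha_je^{-\lambda_j}\}} .$$
For equal $\alpha_i$, the Nash equilibria of the resulting static game are as follows [1].

- **Case A**, $A<e$: $\lambda_i^*=1$, $x_i^*=\alpha_i/e$, $v_i^*=0$ and $x_0^*=1-A/e$.
- **Case B**, $A>e^{I/(I-1)}$: $\lambda_i^*=I/(I-1)$, $x_i^*=1/I$ and $v_i^*>0$.
- **Case C**, otherwise: $x_0^*=0$ and $v_i^*=0$. The one-sided first-order conditions give $1\le\lambda_i^*\le1/(1-x_i^*)$.

The Case A profile is also an equilibrium for unequal $\alpha_i$, since no constant price earns more than $\alpha_i/e$. We allow unequal spectrum in Case A and assume equal spectrum in Cases B and C.

## III. Market Dynamics Under Changing Prices

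Put $\kappa=s+\gamma$ and $\delta=1-\kappa=x_0-\gamma$. Subtracting outflows from inflows gives
$$\dot x_i/x_i=v_i^+-\kappa v_i^--\bar v=\kappa v_i+\delta v_i^+-\bar v,\tag{1}$$
$$\dot s=x_0P-\gamma M=\gamma\bar v+\delta P.\tag{2}$$
Solutions exist for all time. Indeed, $\dot x_0\ge-x_0P$, and each $x_i$ stays away from zero because $v_i\to\infty$ as $x_i\to0$ while $\bar v\le A/e$.

By (2), the users lose on average when operators offer a surplus at times with $x_0>\gamma$. Our first result measures the largest possible loss. Let $E(\sigma)=\sigma\log(A/\sigma)$, with $E(0)=0$.

**Theorem 1.** *Over all initial states and all profiles of price paths,*
$$\sup D=\frac1\gamma\max_{0\le\sigma\le1}(1-\gamma-\sigma)^+E(\sigma),$$
$$\sup\sum_iR_i=\max_{0\le\sigma\le1}E(\sigma)\max\Big\{1,\frac{1-\sigma}{\gamma}\Big\}.$$
*In particular, $D\le0$ for all price paths if and only if $\gamma\ge1$.*

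*Proof.* See Appendix A. ∎

These values are approached by coordinated operators. We now turn to competing ones.

## IV. Dynamic Price Competition Among Operators

### A. The Game $\mathcal G_D$

Given an initial state, the open-loop game $\mathcal G_D$ has:

- *Players:* the $I$ operators.
- *Strategies:* price paths.
- *Payoffs:* the revenues $R_i$.

A profile is an *$\varepsilon$-equilibrium* if no deviation gives an operator more than $1+\varepsilon$ times its revenue. A static equilibrium is *robust* if its constant prices form a Nash equilibrium of $\mathcal G_D$ started at its stationary point $\mathbf x^*$.

### B. When Constant Prices Are Best Responses

Call a bounded measurable function $f$ *persistent* if
$$\liminf_{T\to\infty}\langle|f(t+\Delta)-f(t)|\rangle>0\quad\text{for some }\Delta>0.$$
Every periodic function that is not almost everywhere constant is persistent.

**Theorem 2.** *Let $A<e$ and $\gamma\ne x_0^*$, and start at $\mathbf x^*$. Let $\lambda_j=1+hf_j(t)$, where the $f_j$ are measurable, $|f_j|\le1$, and at least one $f_j$ is persistent. There is $c>0$ such that, for all sufficiently small $h>0$ and every operator $i$:*

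- *if $\gamma<x_0^*$, then $R_i\ge\alpha_i/e+ch$ and $D\ge ch$;*
- *if $\gamma>x_0^*$, then $R_i\le\alpha_i/e-ch$ and $D\le-ch$.*

*In particular, the static equilibrium is not robust when $\gamma<x_0^*$.*

*Proof.* See Appendix B. ∎

The shape and period of the fluctuation do not affect the sign. In [1], prices are revised only between long epochs. For $\gamma<x_0^*$, no finite epoch length restores the equilibrium, since alternating between $1+h$ and $1-h$ pays for small $h$.

The next result covers deviations of any size and speed.

**Theorem 3.** *Take a static equilibrium of Case A, or of Case B or C with equal spectrum, and start at $\mathbf x^*$. Let $b_i=\sum_{j\ne i}\alpha_je^{-\lambda_j^*}$. If $\gamma\ge1-b_i$, no price path of operator $i$ earns more than $x_i^*\lambda_i^*$ against the equilibrium prices of its rivals. In particular, the equilibrium is robust if*
$$\gamma\ge x_0^*+\max_{i\ge1}x_i^* .$$

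*Proof.* See Appendix C. ∎

In all three cases $x_i^*\le\alpha_i/e$, so the threshold becomes sharp in large markets. Fix $A$ and $\gamma$, and let the operators be equal. If $A<e(1-\gamma)$, the static equilibrium fails for every $I$. If $A>e(1-\gamma)$, all static equilibria are robust for large $I$.

### C. Scarce Spectrum

With little spectrum, we can bound all equilibria at once.

**Theorem 4.** *Let $A<1-\gamma$, with arbitrary $\alpha_i$ and any initial state, and put*
$$\delta_0=\frac{\gamma(1-\gamma-A)}{\gamma+A/e}\in(0,1).$$
*For each $\eta>0$, operator $i$ has a rule that uses two prices, observes only $x_i$, and earns at least $\frac{\alpha_i}{e(1-\delta_0)}-\eta$ against all price paths of its rivals. Consequently, every $\varepsilon$-equilibrium satisfies*
$$D\ge\frac Ae\left(\frac1{(1+\varepsilon)(1-\delta_0)}-1\right).$$
*Conversely, suppose that $A-\alpha_i\ge1-\gamma$ and that the rivals of $i$ start with equal $L_j$. By charging zero, they hold $i$ to at most $\alpha_i/e$.*

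*Proof.* See Appendix D. ∎

A cartel with constant prices earns at most $A/e$. For $A<1-\gamma$, competing operators therefore earn more than such a cartel. The guarantee holds path by path, so it also applies to rivals who react to $i$.

### D. Equilibrium Analysis with Many Operators

Let $\alpha_i=A/I$ with $I$ large. An operator whose price cycles rapidly keeps an almost constant $L$. We describe it by a *plan* $(L,p,m)$, where $p$ and $m$ are the averages of $v^+$ and $v^-$. For nonnegative prices, the closure of the possible averages is
$$0\le p\le L^+,\qquad m\ge L^- .$$
The average price is $L-p+m$. A small operator takes $\kappa$ and the deficit $d$ as given. By (1), its share is steady when
$$p-\kappa m+d=0.\tag{3}$$

**Definition.** A *steady-state equilibrium* consists of $s\in(0,1]$, $d\in\mathbb R$ and a probability distribution of plans such that:

- $s=A\,\mathbb E[e^{-L}]$ and $d=A\,\mathbb E[e^{-L}(m-p)]$;
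- almost every plan maximizes $e^{-L}(L-p+m)$ subject to (3), with $\kappa=s+\gamma$.

For $0<u<1$, define
$$\psi(u)=\frac{u\log(1/u)}{1-u}.$$
Then $u<\psi(u)<1$ and $\psi'(u)=(u-1-\log u)/(1-u)^2>0$.

**Theorem 5.** *For all $A,\gamma>0$, a steady-state equilibrium exists and $(s,d)$ is unique.*

- *If $A\ge e(1-\gamma)$, then $s=\min\{1,A/e\}$, $d=-(\log A-1)^+$, and the average prices equal $1$.*
- *If $A<e(1-\gamma)$, then $s$ is the unique solution in $(0,1-\gamma)$ of*
$$A=e^{1-d}\Big(\kappa s+\frac{\gamma d}{1-d}\Big),\qquad d=\min\Big\{1-\frac{\gamma}{(1-s)\kappa},\ \psi(\kappa)\Big\}>0.\tag{4}$$

*In the second case, the distribution of plans is also unique. The user share*
$$\sigma=\frac{\gamma d}{(1-\kappa)(1-d)}$$
*is served by* cycling *operators with plan $(1-d,\,1-d,\,1/\kappa)$. The share $s-\sigma$ is served by* flat *operators with plan $(1-d/\kappa,\,0,\,d/\kappa)$. Flat operators are present exactly when $\psi(\kappa)$ is strictly the smaller term in (4). Both types earn $e^d/\kappa$ times the static revenue.*

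*Proof.* See Appendix E. ∎

A cycling operator is free most of the time and collects an average price $1/\kappa>1$ in short peaks. A flat operator charges $1$. Its utility is always below $U_0$, but it is replenished by users escaping the peaks of the others.

The next theorem returns to the finite game, where deviations need not be steady.

**Theorem 6.** *Fix $A<e(1-\gamma)$, take $\kappa,d,\sigma$ from Theorem 5, and put $\theta=\sigma e^{1-d}/A$. There are $C,\varepsilon_0>0$, depending only on $A$ and $\gamma$, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $I\ge1/\varepsilon$ equal operators.*

*Let $\lceil\theta I\rceil$ operators charge $1/(\kappa\varepsilon)$ when $t\bmod\varepsilon<\varepsilon^2$, and zero otherwise. Let the others charge $1$. Start the two types at $L=1-d$ and $L=1-d/\kappa$, respectively. This profile is a $C\varepsilon$-equilibrium of $\mathcal G_D$, and*
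$$|D-d|\le C\varepsilon,\qquad \Big|\frac{R_i}{\alpha_i/e}-\frac{e^d}{\kappa}\Big|\le C\varepsilon\quad\text{for all }i.$$

*Proof.* See Appendix F. ∎

## V. Market Outcome and Regulation

### A. Efficiency and Revenue

Table I evaluates (4) at two points. At both, the static analysis predicts price $1$ and no deficit.

**Table I. Two steady-state equilibria (rounded).**

| $\gamma$ | $A$ | $s$ | Fraction of operators cycling | Their average price | Deficit | Revenue / static revenue |
|---|---|---|---|---|---|---|
| 0.25 | 0.711 | 0.375 | 1 | 1.6 | 0.360 | 2.29 |
| 0.05 | 0.459 | 0.450 | 0.67 | 2 | 0.693 | 4 |

By Theorem 6, dividing the same spectrum among more operators does not remove these losses.

### B. Regulation of the Market

*1) Tuning the exit rate.* A regulator can raise $\gamma$, for example by making cancellation easier. This has no effect on the static outcome. However, $\gamma\ge1$ protects the users against all price paths, coordinated or not, and makes all the static equilibria above robust.

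*2) Tuning spectrum and $U_0$.* In Case A, put $W_c=N(1-\gamma)e^{1+U_0}$. Constant prices fail if the total spectrum is below $W_c$. They are robust if the total without the largest operator is at least $W_c$. For $\gamma<1$, improving the free service raises $W_c$ and can make price cycles profitable.

*3) Partial releases of spectrum.* In the static Case A, user utility does not depend on spectrum. Now take many equal operators and $1/4\le\gamma<1$. Since $\kappa^2\ge4s\gamma\ge s$,
$$1-\frac{\gamma}{(1-s)\kappa}=\frac{s(1-\kappa)}{(1-s)\kappa}<\frac s\kappa\le\kappa<\psi(\kappa).$$
So all operators cycle when $A<e(1-\gamma)$. As $A$ grows, $s$ grows (Appendix E). The deficit rises to $\big(\frac{1-\gamma}{1+\gamma}\big)^2$ at $s=(1-\gamma)/2$, and then falls to zero. Up to that point, every increase in spectrum lowers the mean utility of the users.

## VI. Conclusions

The exit rate $\gamma$ decides whether the static equilibria of [1] survive time-varying prices. In large markets of equal operators, the threshold is the share of the neutral operator. Below it, competition sustains price cycles and the users receive less than their reservation utility.

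Some questions remain. For finite $I$, we have not settled robustness throughout the interval $x_0^*\le\gamma<x_0^*+\max_ix_i^*$. Uniqueness in Theorem 5 concerns steady states. Below the threshold, we have constructed approximate equilibria of the finite game but have not shown that exact ones exist.

## Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### A. Proof of Theorem 1

At a given time, let $\sigma\le s$ be the total share of the operators with $L_j>0$. The log-sum inequality gives
$$0\le P\le\sum_jx_jL_j^+\le E(\sigma).$$
Also $\delta\le1-\gamma-\sigma$. By (2),
$$-\bar v\le\frac{(1-\gamma-\sigma)^+E(\sigma)-\dot s}{\gamma},\qquad \sum_jx_j\lambda_j=\sum_jx_jL_j-\bar v\le E(\sigma)-\bar v .$$
Since $\langle\dot s\rangle\to0$, both upper bounds follow.

For the lower bounds, use a common price and initial shares proportional to the $\alpha_j$. Then $L_j=\log(A/s)$ at all times. For $0<\sigma\le\min\{A,1\}$, the price $\log(A/\sigma)$ holds $s=\sigma$, with total revenue $E(\sigma)$ and no deficit.

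For $0<\sigma<\min\{A,1\}$, repeat the following cycle.

- Charge zero while $s$ rises from $\sigma-h$ to $\sigma$. Here $\dot s=(1-s)E(s)$, so this takes time $h/((1-\sigma)E(\sigma))+o(h)$.
- Charge a large price $\Lambda$ until $s$ returns to $\sigma-h$. Here $\dot s=-\gamma(s\Lambda-E(s))$. As $\Lambda\to\infty$, the duration tends to zero and the revenue collected tends to $h/\gamma$.

Let $\Lambda\to\infty$ and then $h\to0$. The total revenue tends to $(1-\sigma)E(\sigma)/\gamma$, and the deficit tends to this value minus $E(\sigma)$. ∎

### B. Proof of Theorem 2

*The state stays near $\mathbf x^*$.* Put $a_j=L_j-1$ and $V=\sum_j(x_j^*-x_j-x_ja_j)$. Then $\partial V/\partial x_j=-a_j$, and $V$ is comparable to $|a|^2$ near $\mathbf x^*$. For $h=0$, equation (1) and the Cauchy–Schwarz inequality give
$$-\dot V=\sum_jx_j\big[(a_j^+)^2+\kappa(a_j^-)^2\big]-\Big(\sum_jx_ja_j\Big)^2\ge\min\{x_0,\gamma\}\sum_jx_ja_j^2 .$$
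The perturbation changes $\dot{\mathbf x}$ by $O(h)$, so $\dot V\le-c|a|^2+Ch|a|$ near $\mathbf x^*$. Hence $a_j=O(h)$ and $v_j=O(h)$ uniformly in time.

*The sign of the gain.* Write $\approx$ for equality up to $O(h^2+1/T)$. Let $\delta^*=x_0^*-\gamma$ and $\kappa^*=1-\delta^*$. Averaging (2) and (1) yields
$$\langle-\bar v\rangle\approx\frac{\delta^*}{\gamma}\langle P\rangle,\qquad \kappa^*\langle v_i\rangle\approx\langle\bar v\rangle-\delta^*\langle v_i^+\rangle .$$
The function $x_iL_i$ is maximal at $x_i^*$, so $x_iL_i=\alpha_i/e+O(h^2)$. Therefore
$$\langle x_i\lambda_i\rangle-\frac{\alpha_i}e\approx-x_i^*\langle v_i\rangle\approx\frac{x_i^*\delta^*}{\kappa^*}\Big(\langle v_i^+\rangle+\frac{\langle P\rangle}\gamma\Big).$$
It remains to show that $\liminf_T\langle P\rangle\ge ch$.

*The size of the gain.* Let $f_k$ be persistent. Since $hf_k=L_k-1-v_k$,
$$h|f_k(t+\Delta)-f_k(t)|\le\int_t^{t+\Delta}|\dot L_k|+|v_k(t)|+|v_k(t+\Delta)| .$$
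By (1), $|\dot L_k|+|v_k|\le C(P+M)$. Thus $\liminf_T\langle P+M\rangle\ge ch$. Finally, (2) gives $\gamma\langle M\rangle\approx x_0^*\langle P\rangle$, which proves the required bound for small $h$. ∎

### C. Proof of Theorem 3

Drop the index $i$, and put $y=\sum_{j\ne i}x_j$, $z=x_0$ and $R^*=x^*\lambda^*$. The rivals' surpluses start equal and satisfy the same Lipschitz equation $\dot v_j=\bar v-v_j^++\kappa v_j^-$. Hence they all equal $w=\log(b/y)$. Since $w^*\ge0$, we have $1-b\le1-y^*=x_0^*+x^*$. So the last assertion of the theorem follows from the first.

*A static bound.* Put $w_0=\log(b/(1-x))\le w$. The constant price $L-w_0^+$, if nonnegative, gives operator $i$ the stationary share $x$. The static equilibrium property therefore implies
$$x(L-w_0^+)\le R^* .\tag{5}$$

*A storage function.* Equations (1) and (2) give
$$\dot y/y=w-(\gamma-z)w^--\bar v,\qquad \dot z=(\gamma-z)M-z\bar v .$$
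Also $x\lambda=xL+yw-\bar v$.

If $z$ is identically zero, then $M=0$ and $w\ge0$ almost everywhere. Then $x\lambda-\dot y/y=x(L-w)\le R^*$ by (5), and averaging finishes the proof.

Otherwise $z>0$ from some time on, and we restart the clock there. Put $q=y/(y+z)$ and $\nu^*=y^*\lambda^*\le1$. Define
$$\nu(q)=\begin{cases}1,&q\le b,\\ \min\{q,\nu^*\},&q>b,\end{cases}\qquad \Phi=-\log y+\int_0^q\frac{1-\nu(u)}{u(1-u)}\,du\ge0 .$$
Almost everywhere, $\dot\Phi=-\nu\dot y/y-(1-\nu)\dot z/z$ with $\nu=\nu(q)$. Hence
$$x\lambda+\dot\Phi=G_\nu+(\gamma-z)\Big[\nu w^--(1-\nu)\frac Mz\Big],\qquad G_\nu=xL+(y-\nu)w.\tag{6}$$
Since $\Phi\ge0$, it suffices to bound (6) by $R^*$.

If $q\le b$, then $y\le b$ and $w\ge0$. The bracket vanishes, and $G_1\le x(L-w)\le R^*$ by (5).

If $q>b$, then $z\le1-q<1-b\le\gamma$. The bracket is nonpositive, because $M\ge yw^-$ and $\nu\le q$. It remains to prove $G_\nu\le R^*$ for $q>b$, which we do in two cases.

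*(a) $q\ge\nu^*$ or $w\le0$.* Here $G_\nu\le G_{\nu^*}$. The function $G_{\nu^*}$ is concave in $(x,y)$. As $L^*=\lambda^*+w^*$, its gradient at $(x^*,y^*)$ is $(L^*-1)(1,1)$. We have $L^*\ge1$ and $(L^*-1)z^*=0$, so this point maximizes it on $x+y\le1$. The maximum is
$$R^*+w^*(x^*+y^*-\nu^*)=R^*,$$
since $w^*=0$ in Cases A and C, while $x^*+y^*=\nu^*=1$ in Case B.

*(b) $b<q<\nu^*$ and $w>0$.* This cannot occur in Case A, where $\nu^*=b$. So $x^*+y^*=1$. Since $y=q(1-x)$, we have $G_\nu=x(L-qw)$. If $w_0\le0$, then (5) applies.

If $w_0>0$, write $1-x=y^*e^{-a}$. Then $w_0=w^*+a$ and $w=w^*+a-\log q$. Concavity in $x$ gives
$$x(L-w^*)\le R^*+(\lambda^*-1)y^*(1-e^{-a})\le R^*+x(1-e^{-a}).$$
For $a\ge0$, the second inequality uses $(\lambda^*-1)y^*\le x^*\le x$. For $a<0$, we have $w^*>0$ and are in Case B, where $(\lambda^*-1)y^*=x^*>x$. It follows that
$$\frac{G_\nu-R^*}{x}\le1-e^{-a}+w^*-q(w^*+a-\log q)\le(1-q)\big(1+w^*-2\psi(q)\big),$$
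because the middle expression is largest at $e^{-a}=q$.

In Case B, $y^*\ge1/2$, so
$$1+w^*\le e^{w^*}=b/y^*\le2q\le2\psi(q).$$

In Case C, we claim that $b=y^*\ge1/3$. Otherwise $x_i^*>2/3$, and any rival $j$ has $x_j^*<1/3$ and $\lambda_j^*<3/2$. This gives $2<x_i^*/x_j^*=e^{\lambda_j^*-\lambda_i^*}<e^{1/2}$, which is false. Hence $2\psi(q)>2\psi(1/3)=\log3>1+w^*$.

In both cases $G_\nu\le R^*$. ∎

### D. Proof of Theorem 4

We have $\bar v\le\sum_jx_jL_j\le A-s$. By (2),
$$-\dot\delta=\dot s\le\gamma(A-1+\gamma+\delta)+\delta^+A/e .$$
The right side is strictly increasing in $\delta$ and vanishes at $\delta_0$. So for any $\delta_1\in(0,\delta_0)$, eventually $\delta\ge\delta_1$, whatever the prices are.

Fix $h\in(0,1)$ and $\Lambda>2$. Operator $i$ charges zero until $L_i\le1$, then charges $\Lambda$ until $L_i\ge1+h$, and repeats. At price zero, $\dot L_i=\bar v-L_i\le A/e-1<0$. So eventually $L_i\le1+h$ at all times. From then on, $1\le v_i\le1+h$ at price zero, and $v_i^-\ge\Lambda-2$ at price $\Lambda$.

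Let $\varphi$ be the fraction of $[0,T]$ spent at price $\Lambda$. We omit terms that vanish as $T\to\infty$. Averaging (1) and (2) gives
$$\langle\kappa v_i^-\rangle=\langle v_i^+\rangle+\langle\delta P\rangle/\gamma .$$
The right side lies between $1-\varphi$ and $2+A/(e\gamma)$, and $\gamma\le\kappa\le1-\delta_1$. Therefore
$$\varphi\le\frac{2+A/(e\gamma)}{\gamma(\Lambda-2)},\qquad \langle v_i^-\rangle\ge\frac{1-\varphi}{1-\delta_1}.$$
At the high price, $\lambda_i=v_i^-+L_i\ge v_i^-+\log\alpha_i$. Thus
$$\langle x_i\lambda_i\rangle\ge\alpha_ie^{-1-h}\Big(\frac{1-\varphi}{1-\delta_1}-\varphi|\log\alpha_i|\Big).$$
Taking $h$ small, $\Lambda$ large and $\delta_1$ close to $\delta_0$ gives the guarantee. None of these choices depends on the rivals.

The rule switches finitely often on bounded intervals, so against fixed rival paths it produces an admissible deviation. The bound on $D$ now follows from $D\ge\sum_iR_i-A/e$.

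For the converse, use Appendix C with $b=A-\alpha_i$, but set $\nu(q)=b$ for $q>b$. The last term of (6) is nonpositive as before. Moreover, $G_1\le xL$ when $w\ge0$, and $G_b=xL+(y-b)\log(b/y)\le xL$ always. Since $xL\le\alpha_i/e$, the claim follows. ∎

### E. Proof of Theorem 5

Put $P=A\,\mathbb E[e^{-L}p]$. Multiplying (3) by $Ae^{-L}$ and taking expectations gives
$$\gamma d=(1-\kappa)P.\tag{7}$$

*Equilibria with $\kappa\ge1$.* Here $d\le0$. By (3), the average price is $L+d-(\kappa-1)m$. So the objective is at most $e^{-L}(L+d)\le e^{d-1}$, and the plan $(1-d,-d,0)$ attains this value. Every optimal plan therefore has $L=1-d$, average price $1$ and $(\kappa-1)m=0$. In particular, $s=Ae^{d-1}$.

If $\kappa=1$, then $d=0$ by (7). If $\kappa>1$, then $m=0$ and $p=-d$, so $d=sd$. Either way $d(1-s)=0$. This forces $s=\min\{1,A/e\}$ and $d=-(\log A-1)^+$. These values, with the plan above, form an equilibrium with $\kappa\ge1$ exactly when $A\ge e(1-\gamma)$.

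*Equilibria with $\kappa<1$.* Here $d\ge0$. The average price is $L+((1-\kappa)p+d)/\kappa$, which is strictly increasing in $p$. The objective is therefore at most
$$e^{-L}\Big(L+\frac{(1-\kappa)L^++d}{\kappa}\Big)=\max\Big\{e^{-L}\frac{L+d}\kappa,\ e^{-L}\Big(L+\frac d\kappa\Big)\Big\}.\tag{8}$$
The first function on the right has maximum $e^{d-1}/\kappa$, attained only at $L=1-d$. The second has maximum $e^{d/\kappa-1}$, attained only at $L=1-d/\kappa$. The first maximum is larger when $d<\psi(\kappa)$, and smaller when $d>\psi(\kappa)$.

If $d\le\psi(\kappa)$, then $1-d>0$, and the cycling plan is feasible and attains the first maximum. If $d\ge\psi(\kappa)$, then $1-d/\kappa<0$, and the flat plan is feasible and attains the second. No other plan is optimal.

If $d>\psi(\kappa)$, all operators are flat. Then $P=0$, contradicting (7). Hence $d\le\psi(\kappa)$, with equality if flat operators are present.

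Let $\sigma\le s$ be the share served by cycling operators. Then (7) reads $\gamma d=(1-\kappa)\sigma(1-d)$. Since $\gamma+s(1-\kappa)=(1-s)\kappa$, this gives
$$d\le1-\frac\gamma{(1-s)\kappa},$$
with equality exactly when $\sigma=s$. This proves the formulas for $d$ and $\sigma$.

When flat operators are present, $e^{1-d/\kappa}=\kappa e^{1-d}$. So the probabilities of the two plans sum to one exactly when
$$A=e^{1-d}\big(\sigma+\kappa(s-\sigma)\big),$$
which is the first equation of (4). Conversely, every solution of (4) defines an equilibrium in this way.

*Solving (4).* Substitute $d=d(s)$ in the first equation of (4) and call its right side $F(s)$. This function is locally Lipschitz on $(0,1-\gamma)$. At each point it equals one of
$$F_1(s)=s\exp\frac{\gamma}{(1-s)\kappa},\qquad F_2(s)=e\,s\,\kappa^{1/(1-\kappa)}+\gamma\,\frac{\psi(\kappa)e^{1-\psi(\kappa)}}{1-\psi(\kappa)} .$$
Since $\gamma s<\kappa^2$,
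$$(\log F_1)'=\frac1s+\frac\gamma{1+\gamma}\Big(\frac1{(1-s)^2}-\frac1{\kappa^2}\Big)>0.$$
Also $F_2'>0$, because $\log u/(1-u)$, $\psi(u)$ and $ue^{-u}/(1-u)$ have positive derivatives on $(0,1)$. Hence $F'>0$ almost everywhere, and $F$ is strictly increasing.

At both ends of the interval, $d(s)\to0$. So $F$ maps $(0,1-\gamma)$ bijectively onto $(0,e(1-\gamma))$. ∎

### F. Proof of Theorem 6

Hats denote the values of Theorem 5. Put $\alpha=A/I=O(\varepsilon)$, $\mu=1/\hat\kappa$ and $\hat\ell=(1-\hat d,\,1-\mu\hat d)$. Write the cycling price as $\mu\chi(t)$. Then $\chi$ has mean one, and
$$\zeta(t)=\int_0^t(\chi-1)\in[0,\varepsilon].$$

Let one operator use an arbitrary price path $\lambda$, with share $x$ and surplus $v=L-\lambda$. No constant below depends on this path, on $I$ or on $\varepsilon$. Call a function *negligible* if the integral of its absolute value over every interval of length at most one is $O(\varepsilon)$.

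By (1), the cycling rivals share a value $L_j=\ell_1$, and the flat rivals share a value $\ell_2$. If a type is absent, define its coordinate by the same differential equation. Fix a small ball around $\hat\ell$ on which $\ell_1>0$ and $\ell_2<1$. We work until $\ell$ first leaves this ball.

*Step 1: the deviator stays small.* Let $\bar v'$ be the rivals' part of $\bar v$, so that $|\bar v'|\le C(1+\chi)$. By (1),
$$\dot x/x=(1-x)v^+-(\kappa-x)v^--\bar v',\qquad\kappa-x\ge\gamma.\tag{9}$$
Whenever $u=-L$ is positive, this gives $\dot u\le-\gamma u+C(1+\chi)$. Hence $x\le C\alpha$. Also $xv^+\le\alpha/e$. Multiplying (9) by $x$ and integrating then shows that
$$\int_J x\,(|v|+1+\chi)\le C\alpha\quad\text{for every interval }J\text{ of length at most one}.\tag{10}$$

*Step 2: the rivals stay near the steady state.* Define the following functions of $\ell$:
$$\sigma=\theta Ae^{-\ell_1},\qquad\tau=(1-\theta)Ae^{-\ell_2},\qquad k=\sigma+\tau+\gamma,$$
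$$V=\sigma(\ell_1-\mu)+\tau(\ell_2-1).$$
For small $\varepsilon$, the term $v_j^+-\kappa v_j^-$ equals $\ell_1-\kappa\mu\chi+O(\varepsilon\chi)$ for a cycling rival. For a flat rival, it equals $\kappa(\ell_2-1)$. By (1) and (10),
$$\dot\ell=f(\ell)+(\chi-1)g(\ell)+\text{negligible},$$
where
$$f=\big(V-\ell_1+k\mu,\ V-k(\ell_2-1)\big),\qquad g=\mu\,(k-\sigma,\,-\sigma).$$
We have $V(\hat\ell)=-\hat d$ and $f(\hat\ell)=0$. With $\beta=\mu(1-\hat d)$ and $\hat\tau=\hat s-\hat\sigma$, the Jacobian is
$$f'(\hat\ell)=\begin{pmatrix}\hat\sigma\hat d-1&\hat\tau(1-\beta)\\ \hat\sigma(\hat d+\beta)&-(\hat\sigma+\gamma)\end{pmatrix}.$$
Its trace is negative. Its determinant is positive, because $1-\hat\sigma\hat d>\hat\tau$ and
$$(1-\beta)(\hat d+\beta)\le(1+\hat d)^2/4<1.$$
So both eigenvalues have negative real part. Let $\|\cdot\|$ be the norm given by a quadratic Lyapunov function for this matrix.

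We use the standard averaging substitution $\tilde\ell=\ell-\zeta g(\ell)$. Since $|\dot\ell|$ has bounded integrals over unit intervals, $\dot{\tilde\ell}=f(\tilde\ell)+\text{negligible}$. If the ball was chosen small enough, then
$$\frac{d}{dt}\|\tilde\ell-\hat\ell\|\le-c\|\tilde\ell-\hat\ell\|+\text{negligible}.$$
As $\tilde\ell(0)=\hat\ell$, it follows that $\ell=\hat\ell+O(\varepsilon)$ uniformly in time. For small $\varepsilon$, the ball is therefore never left.

*Step 3: the deviator's revenue.* We now have $\kappa-x=\hat\kappa+O(\varepsilon)$ and
$$-\bar v'=\hat d+\mu\hat\sigma(\chi-1)+O(\varepsilon)(1+\chi).$$
Put $\tilde x=xe^{-\mu\hat\sigma\zeta}$. Equation (9) and $\lambda=L-v^++v^-$ give
$$x\lambda+\mu\dot{\tilde x}=x\Big(L+\frac{(1-\hat\kappa)v^++\hat d}{\hat\kappa}\Big)+O(\varepsilon)\,x\,(|v|+1+\chi).$$
Since $v^+\le L^+$ and $\hat d\le\psi(\hat\kappa)$, equation (8) bounds the first term on the right by $\alpha\mu e^{\hat d-1}$. By (10), the error averages to $O(\varepsilon\alpha)$. As $\tilde x$ is bounded, every deviation earns at most $\alpha\mu e^{\hat d-1}+O(\varepsilon\alpha)$.

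*Step 4: the prescribed revenue.* If the operator follows its prescribed path, its $L$ equals $\ell_1$ or $\ell_2$, and Step 2 applies to it. Up to $O(\varepsilon\alpha)$, a cycling operator earns $\alpha\mu e^{\hat d-1}$ and a flat operator earns $\alpha e^{\mu\hat d-1}$. These values coincide when flat operators are present, since then $\hat d=\psi(\hat\kappa)$. Comparison with Step 3 shows that the profile is a $C\varepsilon$-equilibrium. Finally, $D=-V(\hat\ell)+O(\varepsilon)=\hat d+O(\varepsilon)$. ∎
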